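# Repeated Significance When the Order of the Data Does Not Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

A test based on repeated significance stops once a fraction $u_t$ of its first $t$ $p$-values have met their thresholds $\delta_1,\dots,\delta_t$. The known error bound allows any dependence among the $p$-values, and it forces the thresholds to shrink. Often, though, the observations are i.i.d. and each $p$-value ignores their order. This paper finds the worst-case Type I error over all such $p$-values. For nonincreasing thresholds and nondecreasing fractions bounded away from zero, it is
$$1-\exp\Big(-\sum_t \frac{\delta_t}{u_t t}(1-u_t)^{1-\delta_t}\Big)+o(1),$$
uniformly over test plans as $\delta_1\to0$. Also, a constant threshold $\delta$ of any size can be kept forever, after a suitable waiting period, exactly when $\sum_t(1-u_t)^{1-\delta}/t$ converges. So steady continuous monitoring is possible without knowing which statistic is being monitored.

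## 1 Introduction

Group sequential and always-valid methods [3, 4, 5] let an experimenter examine an AB test while it runs. Their efficient versions use the structure of a particular statistic, usually a running sum or a martingale.

Bax, Sarkar, and Shtoff [2] propose requiring several significant results instead, which works for any $p$-values. Bax and Shtoff [1] show that if stopping at time $t$ takes $r_t$ significant results, with $r_t$ nondecreasing, then thresholds $\delta_t$ give Type I error at most $\sum_t\delta_t/r_t$. For $r_t=\lceil ut\rceil$ and a steady (constant) threshold, the series diverges.

Their worst case ranges over all joint distributions of the $p$-values. But interim $p$-values come from nested samples, and typically they do not change if the sample is shuffled. We ask how large the Type I error can be when this is all we know. The statistic may be arbitrary, and it may be different at every analysis.

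The answer is that each term of the series is discounted by $(1-u_t)^{1-\delta_t}$, where $u_t$ is the required fraction of significant results. For small thresholds, the discounted series gives the worst-case error with no loss of a constant factor. If $u_t$ approaches one fast enough, it converges even for a steady threshold.

The closest earlier results concern sums. Chung and Erdős [8] determine how rarely a simple random walk can be positive. Their series is ours with $\delta=1/2$. Strassen [9] and Uchiyama [10] find the largest limiting fraction of time that Brownian motion spends beyond a moving boundary. Sparre Andersen [11] and Spitzer [12] compute the probability that a random walk stays positive, and Bolotin and Zaporozhets [13] extend their formulas to higher dimensions. Methods for combining general $p$-values allow arbitrary dependence [6] or assume that the $p$-values themselves are exchangeable [7], which interim $p$-values generally are not. We know of no earlier worst-case analysis of repetition rules over all order-invariant statistics.

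Section 2 gives definitions and standard tools. Section 3 bounds the probability of a long run of mostly significant results. Section 4 obtains a sharp constant by tracing such a run to a single batch of data. Section 5 derives the worst-case error. Section 6 treats steady thresholds, and Section 7 discusses what remains open.

## 2 Preliminaries

Let $X_t$ be the data that arrive for decision point $t$, for example one user's arm and outcome. Under the null hypothesis, $X_1,X_2,\dots$ are i.i.d. Call $p_1,p_2,\dots$ *order-invariant $p$-values* if each $p_t$ is a symmetric measurable function of $X_1,\dots,X_t$ and $\Pr\{p_t\le x\}\le x$ for all $x\ge0$. Unless stated otherwise, $p$-values are order-invariant and probabilities are under the null.

Decision point $t$ is a *hit* if $p_t\le\delta_t$ and a *miss* otherwise. For real $s$ and $n$, let $M(s,n]$ count the misses $t$ with $s<t\le n$, and let $M_n=M(0,n]$.

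A *plan* consists of thresholds $1>\delta_1\ge\delta_2\ge\dots>0$ and fractions $0<u_1\le u_2\le\dots<1$. The test rejects at the first $t$ with at least $r_t=\lceil u_tt\rceil$ hits. With $K_t=1/(1-u_t)$, this condition is
$$M_t\le t/K_t. \tag{1}$$
Let $W$ be the supremum of the Type I error probability over all data distributions and all order-invariant $p$-values. Define
$$\phi(\delta,K)=\frac{\delta K^{\delta}}{K-1},\qquad f_t=\phi(\delta_t,K_t),\qquad \Sigma=\sum_{t\ge1}\frac{f_t}{t}=\sum_{t\ge1}\frac{\delta_t}{u_tt}(1-u_t)^{1-\delta_t}.$$
The sequence $f_t$ is nonincreasing, and
$$f_t\le(\delta_1/u_1)\,K_t^{\delta_1-1}. \tag{2}$$

We use three published results.

**Loomis–Whitney inequality** [15, 16]. If $Y_1,\dots,Y_D$ are independent and each event $A_i$ is determined by the variables other than $Y_i$, then $\Pr\{\bigcap_i A_i\}\le\prod_i\Pr\{A_i\}^{1/(D-1)}$.

**U-statistics** [17, 18]. Let $\psi$ be a symmetric $\{0,1\}$-valued function of $k$ i.i.d. variables, with $\mathbb E\psi\le\mu$. Let $U_m$ be its average over the $k$-subsets of a sample of size $m$. Then $U_m\to\mathbb E\psi$ almost surely, and for $a>\mu$,
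$$\Pr\{U_m\ge a\}\le\exp\big(-\lfloor m/k\rfloor(a-\mu)^2/(2a)\big). \tag{3}$$

**Poincaré–Birkhoff–Witt theorem** [19]. Given a totally ordered basis of the free Lie algebra over $\mathbb Q$ on $n$ letters, the nondecreasing products of basis elements form a basis of the free associative algebra. The Lie elements that use each letter of a nonempty set $S$ once, and no other letters, form a space of dimension $(|S|-1)!$.

## 3 From Unbroken Runs to Runs with Misses

For $0<\delta<1$, let $q_0=1$ and, for $n\ge1$,
$$q_n=\frac{\delta(\delta+1)\cdots(\delta+n-1)}{n!}\le\frac{\delta\,n^{\delta-1}}{\Gamma(1+\delta)}. \tag{4}$$
The inequality holds because $\Gamma(n+\delta)\le n^\delta\Gamma(n)$, by log-convexity. Note that $\Gamma(1+\delta)>0.88$.

If a random walk is positive with probability $\delta$ at each time, then it stays positive for $n$ steps with probability $q_n$ [11]. We need the corresponding inequality for symmetric events. The connection between such formulas and free Lie algebras goes back to Schützenberger [20]. The inequality is only a tool here, and we claim no priority for it.

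**Lemma 1.** *Let $Y_1,Y_2,\dots$ be i.i.d., and let $E_k$ be a symmetric event in $Y_1,\dots,Y_k$ with probability at most $\delta$. Then $\Pr\{E_1\cap\dots\cap E_n\}\le q_n$.*

*Proof.* Fix the values of $Y_1,\dots,Y_n$. Call a nonempty $S\subseteq\{1,\dots,n\}$ good if $(Y_i)_{i\in S}$ satisfies $E_{|S|}$, and bad otherwise. Let $V$ be the span of the $n!$ words that use each letter once. Let $V_0$ be the span of those that have a prefix whose set of letters is bad. Then $\dim V/V_0$ counts the orderings whose prefixes are all good.

Choose a basis of the free Lie algebra that is homogeneous in each letter. Order it so that elements whose letter sets are bad come first. The nondecreasing products that use each letter once form a basis of $V$. If such a product has a bad factor, then its first factor is bad, so it lies in $V_0$. Hence $V/V_0$ is spanned by the products with only good factors.

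A set $S$ supports $(|S|-1)!$ possible factors, and also $(|S|-1)!$ cycles. So $\dim V/V_0$ is at most the number of permutations whose cycles are all good. Now take expectations. Different cycles involve independent data, so
$$n!\Pr\{E_1\cap\dots\cap E_n\}\le\sum_{\pi}\delta^{\#\text{cycles}(\pi)}=n!\,q_n.\qquad\blacksquare$$

To allow misses, inspect the test at random times.

**Lemma 2.** *Let $s\ge w\ge1$ be integers, and suppose that each $t>s$ is a hit with probability at most $\delta$. Then for every real $n\ge0$,*
$$\mathbb E\big(1-M(s,n]/w\big)^+\le q_{\lfloor n/(s+w)\rfloor}.$$

*Proof.* Let $0=S_0<S_1<\cdots$ have i.i.d. gaps, uniform on $\{s+1,\dots,s+w\}$ and independent of the data. These times cut the data into i.i.d. blocks of random length. A hit at $S_k$ is a symmetric event in the first $k$ blocks, with probability at most $\delta$. Take $k=\lfloor n/(s+w)\rfloor$. By Lemma 1, the points $S_1,\dots,S_k$, which lie in $(s,n]$, are all hits with probability at most $q_k$.

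A given $t\ge1$ is one of the $S_i$ with probability
$$\tfrac1w\,\mathbb E\,\#\{i\ge0: t-s-w\le S_i<t-s\}\le\tfrac1w,$$
because the gaps exceed $w$. So, given the data, $S_1,\dots,S_k$ are all hits with probability at least $1-M(s,n]/w$. ∎

## 4 Tracing a Run to One Batch

Lemma 2 gives the right exponent for a long run, but it loses a constant factor. To remove that loss, we show that when hits are rare, a run almost always owes its start to one batch of data. Order invariance then makes the position of that batch uniform.

Fix an integer $D\ge3$. Group the observations into consecutive batches of size $h$. Throughout this section, each $t>h$ is a hit with probability at most $\delta$.

For a nonempty finite set $A$ of batches and another batch $i$, imagine feeding the test the batches of $A$ and then batch $i$. Let $\chi(A,i)$ be the fraction of hits during batch $i$. It does not depend on the order of $A$, and its mean is at most $\delta$.

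For a set of $D-1$ batches, let $\psi=1$ if it contains some $A$ and $i$ with $\chi(A,i)\ge1/D$, and let $\psi=0$ otherwise. Markov's inequality and the union bound give $\mathbb E\psi\le D^22^D\delta$.

Call one of the first $D$ batches a *culprit* if the other $D-1$ have $\psi=0$. Let $B$ be the event that there is no culprit, and let $c=1/(D-1)$. By the Loomis–Whitney inequality,
$$\Pr\{B\}\le(D^22^D\delta)^{1+c}. \tag{5}$$
A very long run is much rarer than this, so we need a relative version.

**Lemma 3.** *Fix $D$ and an integer $d\ge1$. As $\delta\to0$, uniformly over $h$, $K>1$, and the $p$-values,*
$$\Pr\{B\text{ and }M(h,Kh]\le dh\}=o(\delta K^{\delta-1}).$$

*Proof.* Let $\omega=\delta K^{\delta-1}$ and $m_0=\lceil\delta^{-c/2}\rceil$. Take $\delta$ small enough that $m_0\ge\max(2d,D^2)$. If $K<2m_0$, then $\omega\ge\delta/(2m_0)$ and (5) suffices. So assume $K\ge2m_0$.

For $m\ge m_0$, let $G_m$ be the event $M(mh,Kh]\le dh$. It contains the event in the lemma. Lemma 2 with $s=w=mh$ gives $\Pr\{G_m\}\le2q_{\lfloor K/(2m)\rfloor}$. By (4), this is at most $10m\omega$ if $2m\le K$. If $2m>K$, then $1\le2m\omega/\delta$. Thus
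$$\Pr\{G_{m_0}\}\le10m_0\omega,\qquad \Pr\{G_m\}\le10m\omega/\delta\quad\text{for all }m\ge m_0. \tag{6}$$

Let $U_m$ be the average of $\psi$ over the $(D-1)$-subsets of the first $m$ batches. Shuffling those $m$ batches uniformly preserves $U_m$, $G_m$, and the law of the data. Given the unshuffled data, the first $k$ shuffled batches are a sample without replacement. If $k\le\sqrt m$, then $k$ draws with replacement are distinct with probability at least $1/2$. So an event in the first $k$ batches has at most twice the probability that it has under independent draws. For independent draws, set $\psi=0$ when an index repeats, so that its mean is at most $U_m$.

Define
$$m_{i+1}=m_i^2,\qquad\beta=m_0^{-1+c/4},\qquad\beta_i=(1+2^{-i})\beta.$$
For small $\delta$ we have $\mathbb E\psi<\beta$, so almost surely $U_{m_i}\le\beta_i$ for some $i$. Split according to the first such index.

For index zero, shuffle $m_0$ batches and apply the Loomis–Whitney inequality to the independent draws:
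$$\Pr\{B,\ G_{m_0},\ U_{m_0}\le2\beta\}\le2(2\beta)^{1+c}\cdot10m_0\omega=O(m_0^{-c/2}\omega).$$
For index $i+1$, shuffle $m_{i+1}$ batches and apply (3) and (6):
$$\Pr\{U_{m_i}>\beta_i,\ G_{m_{i+1}},\ U_{m_{i+1}}\le\beta_{i+1}\}\le\frac{20m_i^2\omega}{\delta}\exp\big(-\lfloor cm_i\rfloor4^{-i-2}\beta\big).$$
Here $m_i\beta\ge m_i^{c/4}$, $4^i\le(\ln m_i)^2$, and $1/\delta\le m_i^{2/c}$. So, for some $c'>0$ depending only on $D$, these terms sum to at most
$$20\omega\sum_{m\ge m_0}m^{2+2/c}\exp\big(-c'm^{c/4}/(\ln m)^2\big)=o(\omega).\qquad\blacksquare$$

The next lemma says that error accrues at a rate of at most about $\phi(\delta,K)$ per unit of logarithmic time.

**Lemma 4.** *Given $K_0>1$ and $\eta>0$, there are integers $g,b\ge2$ and a number $\delta_0>0$ with the following property. For all $h\ge1$, $K\ge K_0$, and $\delta\le\delta_0$, the event*
$$R=\{M(h,Kzh]\le zh\text{ for some real }z\in[g,gb]\}$$
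*has probability at most $(1+\eta)^3\phi(\delta,K)\ln b$.*

*Proof.* Choose $g$ so that
$$z+3\le(1+\eta)\Big(z-1-\frac4{K_0-1}\Big)\quad\text{for all }z\ge g. \tag{7}$$
Then choose $b$ so that $d=gb$ satisfies
$$\frac{d+1}{d-1}(4+\ln d)\le(1+\eta)\ln b. \tag{8}$$
If no $\delta_0$ works, there is a sequence of counterexamples with $\delta\to0$, along which either $K$ is bounded or $K\to\infty$. In the first case, fix $D$ larger than every $Kd$. In the second, let $D=d^3$. By Lemma 3, $\Pr\{R\cap B\}=o(\phi(\delta,K))$. So we reach a contradiction by showing
$$\Pr\{R\setminus B\}\le\big((1+\eta)^2+o(1)\big)\phi(\delta,K)\ln b. \tag{9}$$

When there is a culprit, select the one with least index. Then shuffle the first $D$ batches uniformly, and evaluate $R$ on the shuffled data. The culprit's new position $T$ is uniform on $\{1,\dots,D\}$. It is independent of the unshuffled data and of the new relative order of the other batches.

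Let $\chi_i$ be the fraction of hits in batch $i$ after shuffling. By the definition of a culprit, $\sum_{2\le i<T}\chi_i<1$. Suppose that $R$ occurs with a value $z$, and let $k=\lfloor Kz\rfloor$. Then
$$\sum_{i=2}^k(1-\chi_i)\le z. \tag{10}$$
It follows that $\min(T-1,k)\le z+2$. By (7), $(K-1)z>4$, so $k>z+2$. Therefore
$$T\le z+3. \tag{11}$$

*Case 1: $K$ is bounded.* Condition on the unshuffled data and on the relative order of the other batches. For $2\le i\le D$, the fraction $\chi_i$ takes the same value $a_i$ for every $T<i$, by order invariance. So its conditional mean is at least $a_i(i-1)/D$.

By (10), $\sum_{i=2}^k\chi_i\ge(K-1)z-2$. Terms with $i\le T$ contribute at most $2$, and terms with $i\le K$ contribute at most $K-1$. Hence $\sum_{K<i\le Kd}a_i\ge(K-1)(z-1)-4$. With (7) and (11), this shows that $R$ implies
$$T\le\frac{1+\eta}{K-1}\sum_{K<i\le Kd}a_i.$$
The right side does not depend on $T$, so dividing it by $D$ bounds the conditional probability of $R$. Averaging gives
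$$\Pr\{R\setminus B\}\le\frac{1+\eta}{K-1}\sum_{K<i\le Kd}\frac{\mathbb E\chi_i}{i-1}\le\frac{(1+\eta)\delta}{K-1}(2+\ln d).$$
Now (8) gives (9).

*Case 2: $K\to\infty$.* For $y=1,\dots,d$, let $H_y$ be the event $M(Dh,Kyh]\le dh$. Shuffling does not affect it. Lemma 2 with $s=Dh$ and $w=d^2h$, together with (4), gives
$$\Pr\{H_y\}\le(1+o(1))\,\frac{d+1}{d-1}\cdot\frac Dy\,\delta K^{\delta-1}.$$
By (11), $R$ implies that $T\le d+3$ and that $H_{\max(T-3,1)}$ occurs. So
$$\Pr\{R\setminus B\}\le\frac1D\sum_{i=1}^{d+3}\Pr\{H_{\max(i-3,1)}\}\le(1+o(1))\,\frac{d+1}{d-1}(4+\ln d)\,\delta K^{\delta-1}.$$
Again (8) gives (9). ∎

## 5 Worst-Case Error for Unbounded Tests

We first build $p$-values that match the rate in Lemma 4. For $j\ge1$, let $n_j$ be the least $t$ with $t/K_t\ge j$. Indices $j$ range over those for which $n_j$ exists. Write $k_j=K_{n_j}$ and $\epsilon_j=\delta_{n_j}$. By minimality,
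$$jk_j\le n_j<jk_j+1.$$
If every point of $(j,n_j]$ is a hit, then (1) holds at $n_j$. Indexing the series by $j$ instead of $t$ loses little:

**Lemma 5.** $\displaystyle\sum_j\frac{f_{n_j}}j\ge\Sigma-\frac{2\delta_1}{u_1(1-\delta_1)}.$

*Proof.* Let $0<y<\delta_1/u_1$, and suppose $f_\tau>y$. Each $j\le\tau/K_\tau$ has $n_j\le\tau$, so
$$\sum_{j:\,f_{n_j}>y}\frac1j\ge\ln\frac{\tau}{K_\tau}\ge\sum_{t\le\tau}\frac1t-1-\ln K_\tau.$$
Bound $\ln K_\tau$ by (2) and take the supremum over $\tau$:
$$\sum_{j:\,f_{n_j}>y}\frac1j\ge\sum_{t:\,f_t>y}\frac1t-1-\frac1{1-\delta_1}\ln\frac{\delta_1}{u_1y}.$$
This also holds if no such $\tau$ exists. Integrate over $y$. ∎

**Label $p$-values.** Let $\lambda=1/(K_1-1)$ and
$$y_j=\frac{\epsilon_j}{(k_j-1)(j+\lambda)(j+\lambda+1)}.$$
Each observation carries each label $j$ independently with probability $1-e^{-y_j}$. Set $p_t=\delta_t$ if one of the first $t$ observations carries a label $j$ with $j<t\le n_j$. Otherwise set $p_t=1$. Let $L_j$ be the event that one of the first $j$ observations carries label $j$.

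**Record $p$-values.** Each observation has a key and a mark, independent and uniform on $[0,1]$. Let $p_t$ be the mark that goes with the largest of the first $t$ keys. Call $t$ a record if its key is the largest so far. Records occur independently, with probability $1/t$ at time $t$ [21]. Let $A_j$ be the event that $j$ is a record and every record in $[j,n_j]$ has mark at most $\epsilon_j$.

**Lemma 6.** *Both constructions give order-invariant $p$-values. In their respective constructions, $L_j$ and $A_j$ imply (1) at time $n_j$. The events $L_j$ are independent, with $\Pr\{L_j\}=1-e^{-jy_j}$. For every $J\ge1$,*
$$\Pr\{\text{no }A_j\text{ with }j\ge J\text{ occurs}\}\le\delta_1+\exp\Big(-\sum_{j\ge J}\frac{k_j-1}{k_j+1}\cdot\frac{f_{n_j}}j\Big). \tag{12}$$

*Proof.* Only the validity of the label $p$-values and (12) need an argument. Fix $t$, and let $i$ be the least label with $i<t\le n_i$, if there is one. Then $t-i\le(k_i-1)i+1\le(k_i-1)(i+\lambda)$. Telescoping gives
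$$\Pr\{p_t=\delta_t\}\le t\sum_{i\le j<t}y_j\le\frac{t\,\delta_t}{k_i-1}\cdot\frac{t-i}{(i+\lambda)(t+\lambda)}\le\delta_t.$$

For the record construction, Bernoulli's inequality and $n_j\le j(k_j+1)$ give
$$\Pr\{A_j\}=\frac{\epsilon_j}j\prod_{t=j+1}^{n_j}\Big(1-\frac{1-\epsilon_j}t\Big)\ge\frac{\epsilon_j}j\Big(\frac j{n_j}\Big)^{1-\epsilon_j}\ge\frac{k_j-1}{k_j+1}\cdot\frac{f_{n_j}}j.$$
Let $s_j$ be the probability that none of $A_J,\dots,A_j$ occurs, with $s_{J-1}=1$, and put $p_0=1$. Consider the event that $p_{j-1}>\delta_1$ and none of $A_J,\dots,A_{j-1}$ occurs. It has probability at least $s_{j-1}-\delta_1$. The condition $p_{j-1}>\delta_1$ already excludes each $A_i$ with $i\le j-1\le n_i$. So the event depends only on records and marks before time $j$, and it is independent of $A_j$. Hence
$$s_j-\delta_1\le(1-\Pr\{A_j\})(s_{j-1}-\delta_1).$$
Iterating proves (12). ∎

**Theorem 1.** *Fix $u_0>0$. As $\delta_1\to0$, uniformly over all plans with $u_1\ge u_0$,*
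$$W=1-e^{-\Sigma}+o(1).$$

*Proof.* Both halves use the fact that $\sup_{x\ge0}|e^{-\theta x}-e^{-x}|\to0$ as $\theta\to1$.

*Lower bound.* Fix a large $\kappa$, and let $\theta=\min\big(\kappa^{-\delta_1},\frac{\kappa-1}{\kappa+1}\big)$. Since
$$\frac j{(j+\lambda)(j+\lambda+1)}\ge\frac1j-\frac{2\lambda+1}{j^2},$$
the bound (2) gives
$$\sum_{j:\,k_j\le\kappa}jy_j\ge\theta\sum_{j:\,k_j\le\kappa}\frac{f_{n_j}}j-O(\delta_1).$$
If every $k_j\le\kappa$, use label $p$-values. If every $k_j>\kappa$, use record $p$-values. Otherwise, let $m$ be the last index with $k_m\le\kappa$. Give each observation independent components for the two constructions. Use label $p$-values through time $n_m$ and record $p$-values afterward.

In this last case, any $L_j$ with $j\le m$, or any $A_j$ with $j>n_m$, causes rejection. The skipped indices $m<j\le n_m$ contribute at most $f_1\ln(\kappa+1)=O(\delta_1)$ to $\sum_jf_{n_j}/j$. So in all cases Lemmas 5 and 6 give
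$$1-W\le\delta_1+\exp(-\theta\Sigma+O(\delta_1)),$$
with a constant depending only on $u_0$ and $\kappa$. Let $\delta_1\to0$ and then $\kappa\to\infty$.

*Upper bound.* Fix $\eta>0$. Constants below depend only on $\eta$ and $u_0$. We may assume $\Sigma\le1/\eta$, since otherwise $W\le1\le1-e^{-\Sigma}+\eta$.

Take $g$ and $b$ from Lemma 4 with $K_0=1/(1-u_0)$. For $l\ge0$, let $R_l$ be the event of that lemma with $h=b^l$ and $K=K_h$. For small $\delta_1$, its probability is at most the weight $\pi_l=(1+\eta)^3f_{b^l}\ln b$. Because $f_t$ is nonincreasing,
$$\sum_l\pi_l\le(1+\eta)^3\Sigma+O(\delta_1).$$

Suppose that (1) holds at $t$, and let $x=t/K_t$. If $x<g$, then one of the first $g$ points is a hit, which has probability at most $g\delta_1$. Otherwise $x\in[gh,gbh]$ for some $h=b^l$. Then $K_hx\le t$, so $M(h,K_hx]\le x$ and $R_l$ occurs. It remains to bound the probability of $\bigcup_lR_l$.

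Let $\Lambda=\lceil1/\delta_1\rceil$. Suppose that an event $E$ depends on the first $s$ observations, and that $E'$ is invariant under permutations of the first $\Lambda s$. Copy $E$ onto $\Lambda$ disjoint blocks of those observations. The copies are independent, and each has the same covariance with $E'$. Applying the Cauchy–Schwarz inequality to their average gives
$$|\Pr\{E\cap E'\}-\Pr\{E\}\Pr\{E'\}|\le\Lambda^{-1/2}. \tag{13}$$
(This is a simple form of the correlation bound of Dembo, Kagan, and Shepp [14].)

Cut the indices $l$ into alternating stages and gaps. A stage ends when its total weight first reaches $\delta_1^{1/4}$, and the last stage never ends. If a stage ends at $l$, its events depend on the first $s=\lfloor K_{b^l}\,gb^{l+1}\rfloor$ observations. The next gap consists of the $l'>l$ with $b^{l'}<\Lambda s$. By (2), that gap has weight
$$O\big(\delta_1K_{b^l}^{-1/2}\ln(\Lambda gbK_{b^l})\big)=O\big(\delta_1\ln(1/\delta_1)\big).$$
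There are $O(\delta_1^{-1/4})$ stages, so the gaps have total weight $o(1)$.

Let $w_i$ be the weight of stage $i$. Apply (13) between each stage and all later stages together. The probability that no event in any stage occurs is at least $\prod_i(1-w_i)-O(\delta_1^{1/4})$. Since $\max_iw_i\to0$ and $\sum_iw_i$ is bounded,
$$1-W\ge\exp\big(-(1+\eta)^3\Sigma\big)-o(1).$$
Let $\delta_1\to0$ and then $\eta\to0$. ∎

Bax and Shtoff [1] approach a steady threshold by spending $\alpha$ along a $p$-series with exponent $v$ near one. Theorem 1 tells how much of that budget order-invariant $p$-values can use.

**Corollary 1.** *Fix $\alpha,u\in(0,1)$. Let $r_t=\lceil ut\rceil$ and $\delta_t=\alpha r_t/(\zeta(v)t^v)$. Then $W\to1-e^{-(1-u)\alpha}$ as $v\downarrow1$.*

*Proof.* Raising thresholds cannot lower $W$. These thresholds lie between the nonincreasing sequences $\alpha ut/(\zeta(v)t^v)$ and $\alpha(ut+1)/(\zeta(v)t^v)$. For both, $\delta_1\to0$ and $\Sigma\to(1-u)\alpha$. ∎

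For example, with $u=1/2$ and a budget of $0.05$, the limiting worst case is about $0.0247$.

## 6 Steady is Possible

Now let $\delta_t=\delta$ for all $t$, with $\delta\in(0,1)$ not necessarily small.

Under arbitrary dependence, every such plan fails if its allowance of misses, $(1-u_t)t$, is unbounded. To see this, choose infinitely many disjoint intervals $(j,n_j]$, and hold $p_t$ at a fresh uniform value on each. Almost surely one of them consists entirely of hits.

For order-invariant $p$-values, a series decides the matter. Let $W(t_0)$ be the worst-case error when the test may stop only at times $t\ge t_0$.

**Theorem 2.** *If $\sum_t(1-u_t)^{1-\delta}/t$ converges, then $W(t_0)\to0$ as $t_0\to\infty$. If it diverges, then $W(t_0)=1$ for every $t_0$.*

*Proof.* If (1) holds for some $t\in[n,2n]$, then $M_n\le2n/K_n$. Apply Lemma 2 with $s=w=\lceil4n/K_n\rceil$. By (4), $q_k\le2(k+1)^{\delta-1}$, so this event has probability at most
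$$2q_{\lfloor n/(2w)\rfloor}\le4\big(8/K_n+2/n\big)^{1-\delta}.$$
When the series converges, these bounds are summable over $n=2^l$, by Cauchy condensation. That proves the first claim.

When it diverges, $\Sigma=\infty$. Use record $p$-values. Since $k_j\ge K_1>1$, Lemma 5 and (12) show that infinitely many $A_j$ occur with probability at least $1-\delta$. This is a tail event of the independent record indicators and marks, so its probability is one. ∎

A fixed fraction $u$ gives a divergent series, so the obstacle found in [1] remains for order-invariant $p$-values. But a fraction that rises slowly avoids it. If $1-u_t=(\ln(t+2))^{-\gamma}$, then the error can be controlled exactly when $\gamma>1/(1-\delta)$. Such a test stops with probability one under every alternative for which $p_t\to0$ almost surely.

For planning a test, it helps to have a bound with no asymptotic term.

**Theorem 3.** *For a steady threshold $\delta$ and any integers $1\le t_1\le t_2\le\cdots$,*
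$$\Pr\{M_{t_j}<j\text{ for some }j\}\le2\sum_{j\ge1}\frac{q_{\lfloor t_j/(8j)\rfloor}}{j}.$$

*Proof.* Let
$$Z=\sum_{i\ge1}\frac1i\Big(1-\frac{M(4i,t_i]}{4i}\Big)^+.$$
Suppose $M_{t_j}<j$. For $j/3\le i\le j$, term $i$ is at least $\frac1i\big(1-\frac j{4i}\big)\ge\frac3{4j}$. There are at least $2j/3$ such terms, so $Z\ge1/2$. Apply Markov's inequality, and bound the mean of each term by Lemma 2 with $s=w=4i$. ∎

For example, call every result with $p_t\le0.05$ significant, and stop as soon as $t\ge32(M_t+1)^2$. Taking $t_j=32j^2$ and using (4), the Type I error is at most
$$2\cdot4^{-0.95}\,\zeta(1.95)/\Gamma(0.05)<0.047.$$
This holds for all order-invariant $p$-values, however long the test runs.

## 7 Discussion

Order invariance says nothing about the form of a statistic, yet it limits how long false significance can last. That limit determines the worst-case error of repetition plans with small thresholds, and it determines which steady plans can be made valid.

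The proof of Theorem 1 gives no practical rate for its $o(1)$ term, and Theorem 3 gives up a constant factor. We have not found the exact worst case at a fixed threshold such as $0.05$.

Steadiness also costs time, since the test must run until the misses are a small fraction of all results. When the statistic is a well-behaved average, martingale methods [4, 5] should usually stop sooner. The bounds here are meant for statistics that lack such a method, or for systems that report only $p$-values.

Finally, the proofs rely on identically distributed data. It would be useful to know how much of the discount $(1-u_t)^{1-\delta_t}$ survives when the population drifts during a test.
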